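# The critical mixing rate for the exact error of the kernel conditional hazard estimator with Gaussian functional covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the truncated kernel estimator of the conditional hazard function and its derivatives for a stationary functional random field on $\mathbb Z^N$. The strong mixing coefficients are $O(r^{-\tau N})$, and at the bandwidths used the joint small ball probabilities are $O(\phi^{1+1/a})$, where $\phi$ is the marginal one. The known proof of the exact quadratic error needs $\tau>1+a$. We show that this exponent is critical at a prescribed curve, but not at a typical one. For Gaussian covariates in a Hilbert space with eigenvalues asymptotic to $c_0i^{-s}$, we determine the critical exponent $\tau^*(a,s)$ by an explicit variational formula. Above it, the exact error and asymptotic normality hold at almost every regular point, on sampling regions of any shape and without joint densities. Below it, the variance can be of larger order on a set of positive probability. For Brownian covariates, $1<\tau^*<1+0.28a$.

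**Keywords:** Conditional hazard; Functional random field; Quadratic error; Strong mixing; Small ball probability

**MSC 2010 No.:** 62G05, 62G20, 62M40, 60G15

## 1. Introduction

Kernel estimation for random fields goes back to Tran (1990). For densities of real-valued fields with joint densities, El Machkouri (2011) obtained asymptotic normality under $\sum r^{2N-1}\alpha(r)<\infty$. Recent spatial work includes Bouka (2026) on functional regression, under polynomial small ball probabilities and covariance conditions on ball indicators.

The conditional hazard estimator with a functional covariate is due to Ferraty et al. (2008). Quintela-del-Río (2008) treated mixing sequences, and Laksaci and Mechab (2010, 2014) treated random fields. Merouan et al. (2018) computed the quadratic error of a local linear version.

Our starting point is the exact quadratic error of Rabhi and Soltani (2016, Theorems 3.8 and 3.19). They assume a joint small ball bound with exponent $1+1/a$. Their proof also uses a bound on the joint conditional law of two responses, and the convergence of $\sum_{\mathbf u\in\mathbb Z^N}|\mathbf u|^{Na}\alpha(|\mathbf u|)$. For $\alpha(r)=r^{-\tau N}$, this convergence means $\tau>1+a$, whatever the law of the covariate.

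The aim of this paper is to find how much mixing is needed. We keep the joint small ball bound and assume nothing on the joint law of the responses. Theorem 3.2 gives a sufficient exponent, at almost every regular point, in terms of the geometry of the covariate law. Theorem 3.6 gives the critical exponent for Hilbert-valued Gaussian covariates with power-law eigenvalues. It is strictly between $1$ and $1+a$. Theorem 3.7 shows that the gain is impossible at a prescribed curve. To our knowledge, no such critical exponent was known.

The difficulty is that averages over small balls behave badly in infinite dimension, where even the density theorem can fail for Gaussian measures (Preiss et al., 2021). We find, on the exponential scale, how much of a typical ball a rare set can occupy.

Several ideas are borrowed. Lemma 3.3 is a strong mixing version of the Delyon–Viennet inequality (Viennet, 1997), and its first step is an inequality of the type of Merlevède et al. (1997). The normal approximation combines devices of Bolthausen (1982) and Dedecker (1998). The change of measure in Lemma 3.8 comes from rate-distortion theory (Kontoyiannis, 2001; Dembo and Kontoyiannis, 2002). The asymptotics of randomly centred Gaussian balls, which we recover along the way, are due to Dereich (2003).

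## 2. The Model

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be strictly stationary with values in $\mathcal F\times\mathbb R$. Here $(\mathcal F,d)$ is a separable semi-metric space with its Borel $\sigma$-field. Write $\mu$ and $P_X$ for the laws of $Z_{\mathbf 0}$ and $X_{\mathbf 0}$. Balls $B(x,h)$ are closed, and $\phi=\phi_x(h)=P_X(B(x,h))$.

The lattice carries the maximum norm. For $\sigma$-fields, $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$. We set
$$\alpha(r)=\alpha\big(\sigma(Z_{\mathbf 0}),\sigma(Z_{\mathbf u}:|\mathbf u|\ge r)\big).$$
Rabhi and Soltani impose the stronger type of condition
$$\alpha\big(\sigma(Z_{\mathbf i}:\mathbf i\in E),\sigma(Z_{\mathbf i}:\mathbf i\in E')\big)\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')).\tag{1}$$
Our positive results use only $\alpha(r)$. Our counterexamples satisfy (1).

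Let $F^{(l)}(y|x)$ be the $l$-th derivative in $y$ of the conditional distribution function $F$, and let $f=F^{(1)}$. The field is observed on a finite set $I$ of $n$ sites. With $K_{\mathbf i}=K(d(x,X_{\mathbf i})/h)$, put
$$\widehat F_D=\frac{\sum_{I}K_{\mathbf i}}{n\,\mathbb EK_{\mathbf 0}},\qquad 
\widehat F_N^{(l)}=\frac{\sum_{I}K_{\mathbf i}H^{(l)}((y-Y_{\mathbf i})/b)}{nb^l\,\mathbb EK_{\mathbf 0}},\qquad 
\widehat F^{(l)}=\frac{\widehat F_N^{(l)}}{\widehat F_D}.$$

Fix $j\ge1$. Let $\Phi(t_0,\dots,t_j)$ be $C^1$ on $\{t_0<1\}$ and affine in $t_j$, with $\partial_j\Phi$ nowhere zero. We estimate
$$\theta=\Phi\big(F(y|x),\dots,F^{(j)}(y|x)\big),$$
and write $\kappa$ for $\partial_j\Phi$ at this argument. This covers $F^{(j)}$ and the derivative of order $j-1$ of the hazard $\lambda=f/(1-F)$.

The estimator $\widehat\theta$ is $\Phi(\widehat F^{(0)},\dots,\widehat F^{(j)})$ truncated to $[-T,T]$, where $T=\log(1/b)$. It is set to $0$ if $\widehat F_D=0$ or $\widehat F^{(0)}=1$.

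Some truncation is necessary. For independent data, exactly one $K_{\mathbf i}$ is nonzero with positive probability. The raw hazard estimator is then $b^{-1}H'/(1-H)$ evaluated at $(y-Y_{\mathbf i})/b$, and its mean is infinite because $\int H'/(1-H)=\infty$.

A *design* is a triple $(I,h,b)$. Put
$$v=\frac1{nb^{2j-1}\phi},\qquad p=b\phi,\qquad Q=B(x,h)\times[y-b,y+b].$$
A sequence of designs is *admissible* if $h,b,v\to0$. It may depend on $(x,y)$. Note that $np\ge1/v\to\infty$.

## 3. Main Results

The letters $c,C$ denote positive constants. Let
$$M_0=\frac{\mathbb E[d(x,X_{\mathbf 0})K_{\mathbf 0}]}{h\phi},\qquad M_1=\frac{\mathbb EK_{\mathbf 0}}\phi,\qquad M_2=\frac{\mathbb EK_{\mathbf 0}^2}\phi.$$
We use the following hypotheses.

**(H1)** $\alpha(r)\le Cr^{-\tau N}$.

**(H2)** For a given $a\ge1$, along the sequence of designs,
$$\sup_{\mathbf u\ne\mathbf 0}P\big(X_{\mathbf 0},X_{\mathbf u}\in B(x,h)\big)=O(\phi^{1+1/a}).$$

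**(H3)** $K$ is Borel and $0\le K\le C1_{[0,1]}$. The distribution function $H$ is $C^j$, and $H'$ is even and supported in $[-1,1]$.

**(H4)** The point $(x,y)$ is *regular*, which means the following.

- $\phi_x(h)>0=\phi_x(0)$ for all $h>0$, and $\liminf_{h\to0}M_1>0$.
- $F(y|x)<1$ and $f(y|x)>0$.
- Near $(x,y)$, $F$ is $C^j$ in the response variable, and $F^{(0)},\dots,F^{(j)}$ are jointly continuous at $(x,y)$.

**(H5)** The smoothness in (H4) holds up to order $j+2$. For $0\le l\le j$, as $t\to0$,
$$\mathbb E[F^{(l)}(y|X_{\mathbf 0})-F^{(l)}(y|x)\mid d(x,X_{\mathbf 0})=t]=\psi_lt+o(t).$$

Hypothesis (H3) is in force throughout. Hypothesis (H5) serves only to make the bias explicit. Define
$$\theta_*=\Phi\big(\mathbb E\widehat F_N^{(0)},\dots,\mathbb E\widehat F_N^{(j)}\big),\qquad 
\mathcal V=\kappa^2f(y|x)\frac{M_2}{M_1^2}\int (H^{(j)})^2 .$$
We say that the *exact expansion* holds if
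$$\mathbb E(\widehat\theta-\theta)^2\sim(\theta_*-\theta)^2+\mathcal Vv,\qquad 
\operatorname{Var}\widehat\theta\sim\mathcal Vv,\qquad 
\frac{\widehat\theta-\theta_*}{\sqrt{\mathcal Vv}}\Rightarrow\mathcal N(0,1).\tag{2}$$
Under (H5), this gives the form considered by Rabhi and Soltani:
$$\mathbb E(\widehat\theta-\theta)^2=(B_Hb^2+B_Kh)^2+\mathcal Vv+o(b^4+h^2+v),\tag{3}$$
where
$$B_H=\frac12\int t^2H'(t)\,dt\ \sum_{l=0}^j\partial_l\Phi\cdot F^{(l+2)}(y|x),\qquad 
B_K=\frac{M_0}{M_1}\sum_{l=0}^j\partial_l\Phi\cdot\psi_l .$$

### A. General covariates

**Definition 3.1.** Let $0\le\beta<1$ and $0\le\varrho\le1$. We call $(\beta,\varrho)$ an *exponent pair* on $\mathcal X\subset\mathcal F$ if, for every sequence of Borel functions $G_k\ge0$ and $P_X$-almost every $x\in\mathcal X$,
$$\sup_{h:\ \phi_x(h)\le e^{-k}}\int_{B(x,h)}G_k\,dP_X\le e^{-k\varrho+o(k)}\,\|G_k\|_{L^{1/(1-\beta)}(P_X)}.\tag{4}$$

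**Theorem 3.2.** Let $(\beta,\varrho)$ be an exponent pair on $\mathcal X$, and assume (H1) with
$$\tau>\frac{1+a(1-\varrho)}{1-\beta}.\tag{5}$$
Then, for $P_X$-almost every $x\in\mathcal X$, the following hold.

(i) For Lebesgue-almost every $y$ with $(x,y)$ regular, (2) holds along all admissible sequences satisfying (H2).

(ii) For every $y$ with $(x,y)$ regular, (2) holds along all admissible sequences satisfying (H2) and $\log b=o(\log\phi)$.

In both cases (3) holds under (H5).

**Proof.** For a Borel set $A\subset\mathcal F\times\mathbb R$ and $\mathbf u\neq\mathbf 0$, let $\gamma_A(\mathbf u)$ be the supremum of $|\operatorname{Cov}(U,V)|$ over the variables such that

- $U$ is $\sigma(Z_{\mathbf 0})$-measurable and $|U|\le1_A(Z_{\mathbf 0})$;
- $V$ is $\sigma(Z_{\mathbf i}:|\mathbf i|\ge|\mathbf u|)$-measurable and $|V|\le1_A(Z_{\mathbf u})$.

Put $\Gamma(A)=\sum_{\mathbf u\ne\mathbf 0}\gamma_A(\mathbf u)$. It is increasing in $A$, and
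$$\gamma_A(\mathbf u)\le P(Z_{\mathbf 0},Z_{\mathbf u}\in A)+\mu(A)^2.\tag{6}$$
We need two lemmas, proved in Section 5.

**Lemma 3.3.** There are Borel functions $0\le\omega_{\mathbf u}\le1$ with $\int\omega_{\mathbf u}\,d\mu\le\alpha(|\mathbf u|)$ such that $\gamma_A(\mathbf u)\le16\int_A\omega_{\mathbf u}\,d\mu$ for all $A$.

**Lemma 3.4.** Assume (H4) and $\sum_{\mathbf u\ne \mathbf 0}\alpha(|\mathbf u|)<\infty$. Along an admissible sequence with
$$\Gamma(Q)=o(p),\qquad\Gamma(B(x,h)\times\mathbb R)=O(\phi),$$
relation (2) holds. Under (H5), so does (3).

By (5), $\tau(1-\beta)>1$. In particular the mixing coefficients are summable over the lattice. Choose $a'>a$ with
$$\varrho+\frac{\tau(1-\beta)-1}{a'}>1.$$
Set
$$R_k=e^{k/(a'N)},\qquad W_k=\sum_{|\mathbf u|>R_k}\omega_{\mathbf u},\qquad G_k(x')=\mathbb E[W_k(Z_{\mathbf 0})\mid X_{\mathbf 0}=x'].$$
The sum of the $\omega_{\mathbf u}$ over $R<|\mathbf u|\le2R$ is at most $CR^N$, and its integral is at most $CR^{N(1-\tau)}$. Its $L^{1/(1-\beta)}$ norm is therefore at most $CR^{N(1-\tau(1-\beta))}$. Summing over dyadic shells and using Jensen's inequality,
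$$\|G_k\|_{1/(1-\beta)}\le Ce^{-k(\tau(1-\beta)-1)/a'}.$$

Fix $x$ at which (4) holds for this sequence, and fix an integer $C_0$. Call $h$ *good* if the supremum in (H2) is at most $C_0\phi_x(h)^{1+1/a}$. Let $B_k$ be the union of the balls $B(x,h)$ with $h$ good and $\phi_x(h)\le e^{-k}$. Define a measure on $\mathbb R$ by
$$\nu_k(J)=\sum_{0<|\mathbf u|\le R_k}P(X_{\mathbf 0},X_{\mathbf u}\in B_k,\ Y_{\mathbf 0}\in J)+\int_{B_k\times J}W_k\,d\mu .$$
The balls are nested, so monotone convergence and (4) give, for some $\varepsilon>0$ and all large $k$,
$$\nu_k(\mathbb R)\le Ce^{k/a'-k(1+1/a)}+e^{-k\varrho+o(k)}\|G_k\|_{1/(1-\beta)}\le e^{-k(1+2\varepsilon)}.$$

Let $h$ be good, with $e^{-k-1}<\phi\le e^{-k}$. Use (6) for $|\mathbf u|\le R_k$ and Lemma 3.3 for the other lags. This gives
$$\Gamma(B(x,h)\times J)\le16\nu_k(J)+Ce^{k/a'}\mu(B(x,h)\times J)^2.\tag{7}$$
Since $a'>1$, the choice $J=\mathbb R$ yields
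$$\Gamma(Q)\le\Gamma(B(x,h)\times\mathbb R)\le C\phi^{1+\varepsilon'}$$
for some $\varepsilon'>0$. Lemma 3.4 now proves (ii).

For (i), apply the Hardy–Littlewood maximal inequality to $\nu_k$. The set of $y$ where
$$\sup_{b>0}b^{-1}\nu_k([y-b,y+b])>e^{-k(1+\varepsilon)}$$
has Lebesgue measure at most $Ce^{-k\varepsilon}$. By the Borel–Cantelli lemma, almost every $y$ lies in only finitely many of these sets, simultaneously for all integers $C_0$. At a regular point $\mu(Q)\le Cp$, so (7) gives $\Gamma(Q)=o(p)$. Lemma 3.4 applies again. $\square$

**Corollary 3.5.** Under (H1), conclusions (i) and (ii) hold:

(a) at every $x$, if $\tau>1+a$;

(b) at $P_X$-almost every $x$ with $\sup_{h>0}\phi_x(2h)/\phi_x(h)^{\varrho}<\infty$, if $0\le\varrho\le1$ and $\tau>1+a(1-\varrho)$.

**Proof.** For $(\beta,\varrho)=(0,0)$, inequality (4) holds at every $x$. This proves (a).

For (b) we use a modified maximal inequality, in the spirit of Nazarov et al. (1998):
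$$P_X\Big\{x:\int_{B(x,h)}G\,dP_X>t\,\phi_x(2h)\text{ for some }h>0\Big\}\le\|G\|_1/t .$$
By right continuity and monotone convergence, it suffices to consider finitely many rational radii. Among the balls satisfying the displayed inequality, select a maximal disjoint family, starting from the largest radius. Every centre lies in the double of a selected ball. Summing over the selected balls proves the bound.

Now take $G=G_k$ and $t=k^2\|G_k\|_1$. The Borel–Cantelli lemma shows that $(0,\varrho)$ is an exponent pair on the set in (b). $\square$

### B. Gaussian covariates and optimality

Let $\mathcal F$ be a Hilbert space with its norm distance and an orthonormal basis $(e_i)$. Assume

**(G)** $X_{\mathbf 0}=\sum_i\sigma_i\zeta_ie_i$, where the $\zeta_i$ are independent standard normal, $\sigma_i>0$, and $\sigma_i^2\sim c_0i^{-s}$ with $s>1$.

This concerns only the marginal law. The field itself need not be Gaussian. For $0\le\beta\le1$ and $w>0$, define
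$$c_\beta(w)=\inf_{r>m^2}\Big\{-\log\Big(1-\frac{m^2}r\Big)+\beta(r-1-\log r)+w(1+r-2m)\Big\},\tag{8}$$
$$\Lambda(\beta)=\int_0^\infty c_\beta(t^{-s})\,dt,\qquad\varrho(\beta)=\Big(\frac{\Lambda(\beta)}{\Lambda(1)}\Big)^{s/(s-1)},$$
and
$$\boxed{\ \tau^*(a,s)=\inf_{0<\beta<1}\frac{1+a(1-\varrho(\beta))}{1-\beta}.\ }$$

A *$\tau$-field* is a strictly stationary field satisfying (1) with $\varphi(r)=r^{-\tau N}$, in which $Y_{\mathbf 0}$ is uniform on $(0,1)$ and independent of $X_{\mathbf 0}$.

We say that the expansion *breaks down* at $(x,y)$ if (H4) and (H5) hold there, and some admissible sequence of designs on cubes satisfies (H2) together with
$$\theta_*=\theta,\qquad \operatorname{Var}\widehat\theta/v\to\infty,\qquad\text{and, if }j\ge2,\quad h^2+b^4=O(v).$$
Then (2) is false. For $j\ge2$, which includes the hazard derivative, (3) is false too.

**Theorem 3.6.** Assume (G), and let $a\ge1$.

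(a) If (H1) holds with $\tau>\tau^*(a,s)$, then the conclusions of Theorem 3.2 hold for $P_X$-almost every $x$.

(b) Let $0<\tau<\tau^*(a,s)$ and $\inf_{[0,1]}K>0$. There is a $\tau$-field with this covariate law for which the expansion breaks down on a set of $\mu$-measure at least $1/2$.

(c) For a constant $c_s>0$,
$$1+c_sa\ \le\ \tau^*(a,s)\ \le\ 1+a\Big[1-\Big(\frac{s^3\sin(\pi/s)}{\pi(s^2-1)}\Big)^{s/(s-1)}\Big]\ <\ 1+a.$$

**Theorem 3.7.** Let $P_X$ be arbitrary, and fix $x$ with $\phi_x(h)>0=\phi_x(0)$ for all $h>0$. Let $a\ge1$, $0<\tau<1+a$ and $\inf_{[0,1]}K>0$. There is a $\tau$-field with covariate law $P_X$ for which the expansion breaks down at $(x,y)$ for almost every $y\in(0,1)$.

**Proof of Theorems 3.6 and 3.7.** Both follow from two further lemmas, proved in Section 5.

**Lemma 3.8.** Assume (G), and let $a\ge1$.

(i) For $0<\beta<1$, $(\beta,\varrho(\beta))$ is an exponent pair on $\mathcal F$.

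(ii) There are a number $\iota\ge\tau^*/a$, closed sets $A_k$ and radii $h_k\to0$ such that $P_X(A_k)\le e^{-k\iota+o(k)}$ and, for $P_X$-almost every $x$,
$$\phi_x(h_k)=e^{-k+o(k)},\qquad P_X(A_k\cap B(x,h_k))=e^{-k(1+1/a)+o(k)}.$$

(iii) The bounds in Theorem 3.6(c) hold.

**Lemma 3.9.** Let $a\ge1$ and $\inf_{[0,1]}K>0$. Let $\Pi_0$ be a probability on $\mathcal F$ such that, almost surely, $\phi_x(h)>0=\phi_x(0)$ for all $h>0$. Take closed sets $A_k$, integers $R_k\ge1$, and positive numbers $h_k,\epsilon_k\to0$. Put
$$\chi_k(x)=\epsilon_k\,\frac{P_X(A_k\cap B(x,h_k))}{\phi_x(h_k)}.$$
Suppose that

- $\Pi_0(A_k)\to0$ and $R_k^{\tau N}\epsilon_kP_X(A_k)\to0$;
- $\Pi_0$-almost surely, $\chi_k\le\phi_x(h_k)^{1/a}$ for large $k$, and $R_k^N\chi_k\to\infty$.

Then there are a $\tau$-field with covariate law $P_X$ and a set $\mathcal X$ with $\Pi_0(\mathcal X)\ge1/2$, such that the expansion breaks down $(\Pi_0\otimes\mathrm{Leb})$-almost everywhere on $\mathcal X\times(0,1)$.

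Parts (a) and (c) of Theorem 3.6 follow from Theorem 3.2 and Lemma 3.8.

For (b), take $A_k,h_k,\iota$ from Lemma 3.8(ii). Since $\tau<a\iota$, we can choose $0<\eta<\iota/\tau-1/a$. Set
$$\Pi_0=P_X,\qquad\epsilon_k=e^{-\eta k},\qquad R_k=\lceil e^{k\iota/(\tau N)}\rceil .$$
Then $\chi_k=e^{-k(1/a+\eta)+o(k)}$ almost surely, and Lemma 3.9 applies.

For Theorem 3.7, take $\Pi_0=\delta_x$ and $h_k=1/k$, and write $\phi_k=\phi_x(h_k)$. Let $A_k=\{x':h_k'\le d(x,x')\le h_k\}$, with $h_k'>0$ so small that $P_X(A_k)\ge\phi_k/2$. Since $\tau<1+a$, there is $t$ with $1/a<t<(1+1/a)/\tau$. Lemma 3.9 applies with $\epsilon_k=\phi_k^{1/a}$ and $R_k=\lceil\phi_k^{-t/N}\rceil$. $\square$

**Remark 3.10.**

1. *The earlier setting.* Suppose $a>1$, $\tau\ge1+a$ and (H2). Suppose also that $P(Z_{\mathbf 0},Z_{\mathbf u}\in Q)\le Cb^2\phi^{1+1/a}$, as happens when the joint conditional densities are uniformly bounded. By (6) and the bound $\gamma_A(\mathbf u)\le4\alpha(|\mathbf u|)$, we get $\Gamma(Q)=O(b^{2a/(a+1)}\phi)=o(p)$ and $\Gamma(B(x,h)\times\mathbb R)=O(\phi)$. So Lemma 3.4 also recovers the earlier expansion, for the truncated estimator, at every regular point.

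2. *The earlier mixing condition.* Rabhi and Soltani state it as $\sum_rr^\delta\varphi(r)<\infty$ with $\delta>aN$. For $N\ge2$ this is weaker than the lattice sum in their proof. Theorem 3.7 shows that it does not suffice under (H1)–(H5).

3. *Scope of the optimality.* As in their paper, (H2) is imposed at the bandwidths actually used. We do not determine the threshold when (H2) is required at all radii, or when the responses have bounded joint densities. We also leave open the case $\tau=\tau^*$.

## 4. Applications

### A. Brownian covariates

Brownian motion and the Brownian bridge in $L^2[0,1]$ satisfy (G) with $s=2$. Hence
$$1<\tau^*(a,2)\le1+\Big(1-\frac{64}{9\pi^2}\Big)a<1+0.28a .$$
For a planar field with $a=2$, the rate $\alpha(r)=O(r^{-3.12})$ therefore suffices at almost every regular point. The earlier proof needs an exponent above $6$.

By (12) below, the condition in Theorem 3.2(ii) reads $\log(1/b)=o(h^{-2})$. It includes every $b$ that is a power of $h$.

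For other norms and laws, suppose that $\log\phi_x(h)\sim-C_xh^{-\gamma}$ almost surely. Corollary 3.5(b) then applies as soon as $\tau>1+a(1-2^{-\gamma})$.

### B. Hazard derivatives and confidence intervals

For $\theta=\lambda^{(j-1)}(y|x)$ we have $\kappa=1/(1-F(y|x))$, so
$$\mathcal Vv=\frac{\lambda(y|x)}{1-F(y|x)}\,\frac{M_2}{M_1^2}\,\frac{\int(H^{(j)})^2}{nb^{2j-1}\phi_x(h)} .$$
Let $\widehat\kappa$ be the plug-in estimate of $\kappa$, and put
$$\widehat s^{\,2}=\widehat\kappa^{\,2}\,\widehat F^{(1)}\,\frac{\sum_IK_{\mathbf i}^2}{b^{2j-1}(\sum_IK_{\mathbf i})^2}\int(H^{(j)})^2 .$$
Under the assumptions of Theorem 3.2, the variance bound (9) below gives $\widehat s^{\,2}/(\mathcal Vv)\to1$ in probability. If also $\theta_*-\theta=o(\sqrt v)$, then $\widehat\theta\pm z_{1-\zeta/2}\,\widehat s$ has asymptotic coverage $1-\zeta$, where $z_{1-\zeta/2}$ is the normal quantile.

## 5. Proofs of Technical Lemmas

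### Proof of Lemma 3.3

We use Grothendieck's inequality in the following form (Pisier, 2012). If a real matrix satisfies $|\sum c_{kl}s_kt_l|\le1$ for all scalars in $[-1,1]$, then $|\sum c_{kl}\langle s_k,t_l\rangle|\le2$ for all vectors in the unit ball of a Hilbert space.

Let $\mathcal A,\mathcal B$ be $\sigma$-fields and $\alpha=\alpha(\mathcal A,\mathcal B)$. For bounded Euclidean vectors $U,V$, measurable with respect to $\mathcal A,\mathcal B$, put $\mathcal C(U,V)=\sum_k\operatorname{Cov}(U_k,V_k)$.

For scalars bounded by $1$, the covariance is at most $4\alpha$ in absolute value. Applying Grothendieck's inequality to simple variables and passing to the limit gives, when $|U|,|V|\le1$,
$$|\mathcal C(U,V)|\le\min\{8\alpha,\ 2P(U\ne0),\ 2P(V\ne0)\}.$$
In general, write $U=\int_0^\infty U|U|^{-1}1_{\{|U|>t\}}\,dt$, and similarly for $V$. With $\Sigma=|U|^2+|V|^2$, we obtain
$$|\mathcal C(U,V)|\le8\int_0^\infty\!\!\int_0^\infty\min\{\alpha,P(\Sigma>\max(t,t')^2)\}\,dt\,dt'
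=8\int_0^\infty\min\{\alpha,P(\Sigma>r)\}\,dr .$$
The last integral equals $\max_{\omega\in\mathcal W}\mathbb E[\omega\Sigma]$, where $\mathcal W=\{\omega:0\le\omega\le1,\ \mathbb E\omega\le\alpha\}$. This set is convex and weakly compact in $L^2$.

Take finitely many bounded scalar pairs $(U_k,V_k)$ and convex weights $t_k$. Apply the bound to the vectors $(\sqrt{t_k}U_k)$ and $(\sqrt{t_k}V_k)$. It shows that
$$\max_{\omega\in\mathcal W}\sum_kt_k\big\{8\mathbb E[\omega(U_k^2+V_k^2)]-\operatorname{Cov}(U_k,V_k)\big\}\ge0 .$$
By the minimax theorem, one $\omega$ makes all the braces nonnegative. By compactness, one $\omega\in\mathcal W$ works for all bounded pairs. Since $V$ may be replaced by $-V$,
$$|\operatorname{Cov}(U,V)|\le8\,\mathbb E[\omega(U^2+V^2)].$$
Apply this to the two $\sigma$-fields defining $\gamma_A(\mathbf u)$, and set
$$\omega_{\mathbf u}(z)=\tfrac12\big(\mathbb E[\omega\mid Z_{\mathbf 0}=z]+\mathbb E[\omega\mid Z_{\mathbf u}=z]\big).\qquad\square$$

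### Proof of Lemma 3.4

*Step 1: moments.* If $|g|\le C1_A$, stationarity gives
$$\operatorname{Var}\sum_Ig(Z_{\mathbf i})\le Cn\{\mu(A)+\Gamma(A)\}.\tag{9}$$
Let $\mathbf L=(\widehat F_D,\widehat F_N^{(0)},\dots,\widehat F_N^{(j-1)})$. Use (9) with $A=B(x,h)\times\mathbb R$ for the first two entries, and with $A=Q$ for the others. Then
$$\mathbb E|\mathbf L-\mathbb E\mathbf L|^2=O(bv).\tag{10}$$
Integration by parts gives
$$\mathbb E\widehat F_N^{(l)}=\frac1{\mathbb EK_{\mathbf 0}}\mathbb E\Big[K_{\mathbf 0}\int H'(t)F^{(l)}(y-bt|X_{\mathbf 0})\,dt\Big]\longrightarrow F^{(l)}(y|x).$$
Under (H5), Taylor's formula shows that the difference from the limit is
$$\frac{b^2}2F^{(l+2)}(y|x)\int t^2H'(t)\,dt+h\psi_l\frac{M_0}{M_1}+o(b^2+h).$$
Hence $\theta_*-\theta=B_Hb^2+B_Kh+o(b^2+h)$, and (2) implies (3).

*Step 2: the leading term.* Put
$$g(x',y')=K\Big(\frac{d(x,x')}h\Big)H^{(j)}\Big(\frac{y-y'}b\Big),\qquad
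\xi_{\mathbf i}=\frac{g(Z_{\mathbf i})-\mathbb Eg(Z_{\mathbf 0})}{\sqrt{np}},\qquad S=\sum_I\xi_{\mathbf i}.$$
Then $|g|\le C1_Q$, and
$$\Delta:=\widehat F_N^{(j)}-\mathbb E\widehat F_N^{(j)}=\sqrt v\,S/M_1 .$$
A change of variables gives
$$\sigma^2:=p^{-1}\mathbb Eg^2(Z_{\mathbf 0})=M_2f(y|x)\int(H^{(j)})^2+o(1),$$
which stays away from $0$ and $\infty$. Since $\Gamma(Q)=o(p)$, we have $\mathbb ES^2=\sigma^2+o(1)$. Applying (9) to $g^2$ also gives $\sum\xi_{\mathbf i}^2-\sigma^2\to0$ in $L^1$.

Let $e$ be a function with $e,e',e''$ bounded. Fix $\mathbf i\in I$, and list the other sites of $I$ as $\mathbf i_1,\mathbf i_2,\dots$ by nondecreasing distance from $\mathbf i$. Removing them one at a time gives
$$e(S-\xi_{\mathbf i})=e(0)+\sum_k\xi_{\mathbf i_k}U_k .$$
Here $|U_k|\le\|e'\|_\infty$, and $U_k$ depends only on sites at distance at least $|\mathbf i_k-\mathbf i|$ from $\mathbf i$. Moreover
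$$np\,\mathbb E[\xi_{\mathbf i}\xi_{\mathbf i_k}U_k]=\operatorname{Cov}\big(g(Z_{\mathbf i}),g(Z_{\mathbf i_k})U_k\big)-\mathbb Eg(Z_{\mathbf 0})\operatorname{Cov}\big(g(Z_{\mathbf i}),U_k\big).$$
Therefore
$$\Big|\sum_{\mathbf i}\mathbb E[\xi_{\mathbf i}e(S-\xi_{\mathbf i})]\Big|\le C\frac{\Gamma(Q)}p+C\sum_{\mathbf u\ne\mathbf 0}\min\{\alpha(|\mathbf u|),p\}\longrightarrow0 .$$
Also $\sum\mathbb E|\xi_{\mathbf i}|^3=O((np)^{-1/2})$. Taylor's formula now gives
$$\mathbb E[Se(S)]-\sigma^2\,\mathbb Ee'(S)\to0 .$$
Taking sines and cosines, the characteristic function $\Psi$ of any limit law of $S/\sigma$ solves $\Psi'(t)=-t\Psi(t)$. Thus $S/\sigma\Rightarrow\mathcal N(0,1)$. The second moments converge too, so $S^2$ and $\Delta^2/v$ are uniformly integrable.

*Step 3: linearization.* When $\mathbf L$ is near its limit, the untruncated estimator has the form
$$\widetilde\theta=A_1(\mathbf L)\widehat F_N^{(j)}+A_0(\mathbf L),$$
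where $A_0,A_1$ are $C^1$ and $A_1(\mathbb E\mathbf L)\to\kappa$. For small $\eta>0$, let $\mathcal E=\{|\mathbf L-\mathbb E\mathbf L|\le\eta\}$. On $\mathcal E$,
$$\widetilde\theta-\theta_*=A_1(\mathbf L)\Delta+O(|\mathbf L-\mathbb E\mathbf L|).\tag{11}$$
For large $T$ we also have $|\widehat\theta-\widetilde\theta|\le C|\Delta|1_{\{|\Delta|>1\}}$ on $\mathcal E$. Off $\mathcal E$, use $|\widehat\theta|\le T$. Eventually, therefore,
$$\mathbb E(\widehat\theta-\theta_*-\kappa\Delta)^2\le C\eta^2\,\mathbb E\Delta^2+C\,\mathbb E\big[\Delta^21_{\mathcal E^c\cup\{|\Delta|>1\}}\big]+CT^2\eta^{-2}\,\mathbb E|\mathbf L-\mathbb E\mathbf L|^2 .$$
The second term is $o(v)$ by uniform integrability. The third is $o(v)$ by (10), because $T^2b\to0$. Letting $\eta\to0$ gives
$$\|\widehat\theta-\theta_*-\kappa\Delta\|_2=o(\sqrt v).$$
Together with Step 2, this proves (2). $\square$

### Proof of Lemma 3.8

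Rescale the norm so that $c_0=1$. Until Step 4, fix $\beta\in(0,1]$.

*Step 1: the scalar problem.* The function in (8) is strictly convex in $(m,r)$, since $m^2/r$ is convex. It tends to infinity at the boundary of its domain and at infinity. It therefore has a unique minimizer $(m,r)$, which is continuous in $(\beta,w)$.

With $P=\beta+(1-\beta)/r$, the first-order conditions are
$$m=\frac w{P+w},\qquad r=m^2+\frac1{P+w}.$$
Substitution gives
$$c_\beta(w)=(1-\beta)\log r+\log(P+w)+Pm,$$
$$\beta(1-r)=m(1-Pm),\qquad w(1+r-2m)=Pm(1-m)+m .$$
If $r>1$, then $P\le1$, which contradicts the second identity. Hence $r\le1$, $P\ge1$ and $m\le\min(w,1)$. From $1-r\le m/\beta$ and $r>m^2$ we get $r\ge\beta^2/4$. Consequently
$$|\log r|+|1-1/r|+Pm+w(1+r-2m)\le C_\beta\min(w,1).$$
Also $0\le c_\beta(w)\le c_1(w)=\log(1+w)+w/(1+w)$.

By uniqueness of the minimizer, $c_\beta'(w)=1+r-2m$. Evaluate the minimizer at $w=t^{-s}$. Integration by parts gives
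$$\int_0^\infty w(1+r-2m)\,dt=\Lambda(\beta)/s .$$
Define
$$\mathcal K(\beta)=\int_0^\infty(r-1-\log r)\,dt,\qquad 
\iota(\beta)=\frac{s\,\varrho(\beta)\,\mathcal K(\beta)}{(s-1)\Lambda(\beta)} .$$

*Step 2: a tilted pair of curves.* Write $x_i=\langle x,e_i\rangle/\sigma_i$. For $D>0$, let $w_i=D^s\sigma_i^2$, and let $m_i,r_i,P_i$ be the corresponding quantities of Step 1. Put
$$\Theta(x,x')=e^{-D^s\|x-x'\|^2/2},\qquad 
q(x')=\prod_ir_i^{-1/2}e^{(1-1/r_i)x_i'^2/2}.$$
By Step 1, $\log q$ is a constant plus a continuous quadratic form. The function $q$ is the density, with respect to $P_X$, of the law under which the $x_i'$ are independent $\mathcal N(0,r_i)$.

Let $\Xi(x)=\int\Theta(x,x')q(x')^{1-\beta}P_X(dx')$. Gaussian integration gives
$$-2\log\Xi(x)=\sum_i\big\{(1-\beta)\log r_i+\log(P_i+w_i)+P_im_ix_i^2\big\}.$$
Consider the probability
$$\Pi(dx,dx')=\Xi(x)^{-1}\Theta(x,x')\,q(x')^{1-\beta}\,P_X(dx)P_X(dx').$$
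Its first marginal is $P_X$. Given $x$, the $x_i'$ are independent $\mathcal N(m_ix_i,(P_i+w_i)^{-1})$. By the first-order conditions, its second marginal is $qP_X$. This means that
$$\int\Xi(x)^{-1}\Theta(x,x')\,P_X(dx)=q(x')^\beta\quad\text{almost everywhere.}$$
For $\beta<1$ and $G\ge0$, Hölder's inequality and $\int q\,dP_X=1$ therefore give
$$\int\Xi(x)^{-1}\Big(\int\Theta(x,x')G(x')\,P_X(dx')\Big)P_X(dx)\le\|G\|_{1/(1-\beta)}.\tag{$*$}$$

Under $\Pi$, consider the three variables
$$-\log\Xi(x),\qquad \log q(x'),\qquad -\log\Theta(x,x').$$
Each is a constant plus a sum of independent $\chi^2_1$ variables with coefficients $O(\min(w_i,1))$. Their fourth central moments are thus $O(D^2)$. Their means are sums of continuous functions of $w_i$ bounded by $C\log(1+w_i)$. Writing $i=\lceil Dt\rceil$ and using dominated convergence, the means are asymptotic to
$$D\Lambda(\beta)/2,\qquad D\mathcal K(\beta)/2,\qquad D\Lambda(\beta)/(2s).$$

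*Step 3: estimates for balls.* Let
$$L(h)=\frac{s-1}{2s}\Lambda(1)\Big(\frac{\Lambda(1)}{sh^2}\Big)^{1/(s-1)}.$$
Define $\bar h_k$ by $L(\bar h_k)=k$, and take $D=(\Lambda(\beta)/(s\bar h_k^2))^{1/(s-1)}$, which is proportional to $k$. Write $\varrho=\varrho(\beta)$ and $\iota=\iota(\beta)$. The three means are then asymptotic to
$$\frac{s\varrho k}{s-1},\qquad\iota k,\qquad\frac{\varrho k}{s-1}=\frac{D^s\bar h_k^2}2 .$$

Choose $\delta_k\to0$, with $\delta_k\ge k^{-1/8}$, so slowly that the means are within $\delta_kk/2$ of these values. Let $\mathcal E_k$ be the event that all three variables are within $\delta_kk$ of them. The fourth moments give $\Pi(\mathcal E_k^c)=O(k^{-3/2})$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $x$ and all large $k$,
$$\Pi(\mathcal E_k\mid x)\ge\tfrac12,\qquad \Xi(x)=e^{-s\varrho k/(s-1)+o(k)}.$$

Define $A_k$ and $h_k$ by
$$A_k=\{x':|\log q(x')-\iota k|\le\delta_kk\},\qquad \frac{D^sh_k^2}2=\frac{\varrho k}{s-1}+\delta_kk .$$
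Then $A_k$ is closed and $h_k\sim\bar h_k$. Also $P_X(A_k)\le e^{-(\iota-\delta_k)k}$, because $\int q\,dP_X=1$.

Put $J(\beta)=\varrho+(1-\beta)\iota$, and consider the conditional density $\Xi^{-1}\Theta q^{1-\beta}$ of $x'$ with respect to $P_X$. It is at least $e^{kJ(\beta)-o(k)}$ on $A_k\cap B(x,h_k)$. It is at most $e^{kJ(\beta)+o(k)}$ on the section of $\mathcal E_k$ at $x$. That section lies in $A_k\cap B(x,h_k)$ and has conditional probability at least $1/2$. Hence
$$P_X(A_k\cap B(x,h_k))=e^{-kJ(\beta)+o(k)}\quad\text{for almost every }x.$$

When $\beta=1$, we have $J=1$, and the lower bound on the density holds on the whole ball. So $\phi_x(h_k)=e^{-k+o(k)}$. By monotonicity in $h$,
$$\log\phi_x(h)\sim-L(h)\quad\text{for almost every }x.\tag{12}$$

To prove (i), let $\beta<1$. Fix a rational $\eta\in(0,1)$, and use the construction with index $k'=\lfloor(1-\eta)k\rfloor$. By (12), for large $k$, the condition $\phi_x(h)\le e^{-k}$ implies $h\le\bar h_{k'}$.

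By $(*)$, Markov's inequality and the Borel–Cantelli lemma, for almost every $x$ and all large $k$,
$$\int\Theta(x,\cdot)G_k\,dP_X\le k^2\,\Xi(x)\,\|G_k\|_{1/(1-\beta)}.$$
On $B(x,\bar h_{k'})$ we have $\Theta\ge e^{-\varrho k'/(s-1)}$. It follows that
$$\int_{B(x,\bar h_{k'})}G_k\,dP_X\le e^{-\varrho k'+o(k)}\|G_k\|_{1/(1-\beta)} .$$
Letting $\eta\to0$ proves (i).

*Step 4: the choice of $\beta$.* The functions $\Lambda$ and $\mathcal K$ are continuous on $(0,1]$ by dominated convergence, since $\beta(r-1-\log r)\le c_1(w)$. Hence $J$ is continuous, and $J(1)=1$.

For $m\ge0$, put $z=m^2/r$. The part of (8) not involving $\beta$ equals
$$-\log(1-z)+w(1-z)+w(\sqrt r-\sqrt z)^2.\tag{13}$$
Therefore $c_0(w)=w$ for $w\le1$, and $c_0(w)=1+\log w$ for $w>1$. Moreover $c_\beta\downarrow c_0$ as $\beta\downarrow0$.

For $w<1$, expression (13) is at least $w+(1-w)z+w(\sqrt r-\sqrt z)^2$. So the minimizing $r$ tends to $0$ as $\beta\downarrow0$. Fatou's lemma gives $\mathcal K(\beta)\to\infty$. Since $\Lambda(\beta)\ge\Lambda(0)>0$, also $J(\beta)\to\infty$.

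Thus $J(\beta)=1+1/a$ for some $\beta\in(0,1)$. For this value,
$$a\,\iota(\beta)=\frac{1+a(1-\varrho(\beta))}{1-\beta}\ge\tau^* .$$
Step 3 and (12) now prove (ii).

For (iii), direct integration gives
$$\Lambda(0)=\frac{s^2}{s-1},\qquad\Lambda(1)=\Big(1+\frac1s\Big)\frac\pi{\sin(\pi/s)} .$$
Letting $\beta\downarrow0$ in the definition of $\tau^*$ gives the upper bound.

Inserting the minimizer for $\beta=1$ in (8) gives $\Lambda(\beta)\le\Lambda(1)-(1-\beta)\mathcal K(1)$. Since $\varrho(\beta)\le\Lambda(\beta)/\Lambda(1)$, the lower bound holds with $c_s=\mathcal K(1)/\Lambda(1)$. This constant is positive because $r=1-m(1-m)<1$ when $\beta=1$. $\square$

### Proof of Lemma 3.9

Let $\mu=P_X\otimes\mathrm{Leb}_{(0,1)}$. At $\Pi_0$-almost every $x$ and every $y\in(0,1)$, hypotheses (H4) and (H5) hold. Also $\theta_*=\theta$ once $b<\min(y,1-y)$.

We shall select a rapidly increasing subsequence of the indices $k$ and relabel it $l=1,2,\dots$. Put $G_l=\epsilon_l1_{A_l}$ and $m_l=\int G_l\,dP_X$. The assumptions allow us to require
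$$\epsilon_l\le2^{-l-1},\qquad\Pi_0(A_l)\le2^{-l-1},\qquad m_l\le2^{-l}R_l^{-\tau N}.$$
Let $G=\sum G_l\le1/2$ and $m=\sum m_l\le1/2$.

*Step 1: the field.* Take a Poisson process of marked lattice cubes. At stage $l$, every cube with $R_l$ sites per side carries marks $(x',y')$ with intensity $R_l^{-N}G_l(x')\,\mu(dx',dy')$.

A site covered by exactly one marked cube takes that mark as its value. All other sites take independent values with law
$$\mu_0=\frac{(1-e^{-m}G)\,\mu}{1-me^{-m}}\le2\mu .$$
The first mechanism contributes $e^{-m}G\mu$ to the law of a site. So the field is stationary with marginal $\mu$.

Let $E,E'$ be finite sets at distance $r$. The expected number of marked cubes meeting both is at most
$$\min(|E|,|E'|)\sum_{R_l>r}m_l\le\min(|E|,|E'|)\,r^{-\tau N}.$$
Deleting these cubes makes the observations on $E$ and $E'$ independent. Hence (1) holds with $C=3$, and we have a $\tau$-field.

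For $\mathbf i\ne\mathbf i'$, the Mecke formula splits the law of $(Z_{\mathbf i},Z_{\mathbf i'})$ into two parts.

- Both sites take the same mark. This part lies on the diagonal, where it equals $e^{-m'}\sum_l n_lR_l^{-N}G_l\,\mu$. Here $n_l\le R_l^N$ counts the stage-$l$ cubes containing both sites, and $m'\le2m\le1$.
- The remaining part is at most $9\mu\otimes\mu$.

In particular,
$$P\big(X_{\mathbf i},X_{\mathbf i'}\in B(x,h)\big)\le\int_{B(x,h)}G\,dP_X+9\phi^2.\tag{14}$$

*Step 2: finitely many stages.* Keep only stages $1,\dots,l$. The field then has a finite range of dependence. Fix $(x,y)$ and $h=h_l<1$, and let $b\to0$.

Let $I$ be the largest cube $\{1,\dots,n_0\}^N$ for which $v\ge v_0$. Here $v_0=h^2$ if $j\ge2$, and $v_0=\sqrt b$ if $j=1$. Then $v_0\le v\le2^Nv_0$ and $np\to\infty$.

Use $g$, $S$ and $\mathbf L$ from the proof of Lemma 3.4. All same-mark contributions to the covariances are nonnegative. The remaining contributions are $O(p^2)$ for each pair within the range. There are $n(1-o(1))$ stage-$l$ cubes inside $I$, so
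$$\operatorname{Var}\sum_Ig(Z_{\mathbf i})\ge e^{-1}n(1-o(1))(R_l^N-1)\int g^2G_l\,d\mu-O(np^2).$$
Since $K$ is bounded below on $[0,1]$, we have $\int g^2G_l\,d\mu\ge c\,p\,\chi_l(x)$. Thus
$$\liminf_{b\to0}\mathbb ES^2\ge c(R_l^N-1)\chi_l(x),$$
where $c$ depends only on the kernels.

Split the lattice into finitely many classes of mutually independent sites. This gives $\mathbb ES^4=O(1)$ and also (10). The expectations of $\mathbf L$ and $\widehat F_N^{(j)}$ equal their targets. Since $v$ is bounded and $T\to\infty$, (11) yields
$$(\widehat\theta-\theta)/\sqrt v=\kappa S/M_1+o_P(1).$$
The variance is lower semicontinuous under convergence in law, and $S^2$ is uniformly integrable. Passing to subsequences, we obtain
$$\liminf_{b\to0}\operatorname{Var}\widehat\theta/v\ge c\,\kappa^2(R_l^N-1)\chi_l(x),\tag{15}$$
again with $c$ depending only on the kernels.

*Step 3: selection of the stages.* Suppose the first $l-1$ stages have been chosen. We make three successive choices. Each is valid outside a set of $(\Pi_0\otimes\mathrm{Leb})$-measure at most $2^{-l}$.

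First, take the index of stage $l$ so large that
$$\chi_l\le\phi_x(h_l)^{1/a},\qquad(R_l^N-1)\chi_l\ge l .$$
Require also that $B(x,h_l)$ misses $A_1\cup\dots\cup A_{l-1}$ whenever $x$ is outside this union. This is possible because the union is closed.

Second, use (15) to choose $b_l\le h_l$ such that $\operatorname{Var}\widehat\theta/v\ge c\kappa^2l/2$ for the field with $l$ stages.

Third, require the total mass $\delta=\sum_{l'>l}m_{l'}$ of the later stages to be small. Adding them changes the law of the observations on $I$ by at most $Cn\delta$ in total variation. Indeed, a new cube meets $I$ with probability at most $n\delta$, and $\mu_0$ changes by $O(\delta)$. The variance of $\widehat\theta$ therefore changes by at most $CT^2n\delta$. So we can ensure, whatever the later stages are, that
$$\operatorname{Var}\widehat\theta/v\ge c\kappa^2l/4,\qquad\delta\le\phi_x(h_l)^2 .$$

Let $\mathcal X=\mathcal F\setminus\bigcup_lA_l$, so that $\Pi_0(\mathcal X)\ge1/2$. By the Borel–Cantelli lemma, at almost every point of $\mathcal X\times(0,1)$ all these properties hold for large $l$.

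The resulting designs are admissible, and $h^2+b^4=O(v)$ when $j\ge2$. By (14), the joint small ball probabilities are at most $11\phi^{1+1/a}$, so (H2) holds. Finally, $\operatorname{Var}\widehat\theta/v\to\infty$. $\square$

## REFERENCES

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. Ann. Probab., Vol. 10, pp. 1047–1050.

Bouka, S. (2026). Spatial functional k-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921.

Dedecker, J. (1998). A central limit theorem for stationary random fields. Probab. Theory Related Fields, Vol. 110, pp. 397–426.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. IEEE Trans. Inform. Theory, Vol. 48, pp. 1590–1615.

Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. J. Theoret. Probab., Vol. 16, pp. 427–449.

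El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. Stat. Inference Stoch. Process., Vol. 14, pp. 73–84.

Ferraty, F., Rabhi, A. and Vieu, P. (2008). Estimation non paramétrique de la fonction de hasard avec variable explicative fonctionnelle. Rev. Roumaine Math. Pures Appl., Vol. 53, pp. 1–18.

Kontoyiannis, I. (2001). Sphere-covering, measure concentration, and source coding. IEEE Trans. Inform. Theory, Vol. 47, pp. 1544–1552.

Laksaci, A. and Mechab, B. (2010). Estimation non paramétrique de la fonction de hasard avec variable explicative fonctionnelle: cas des données spatiales. Rev. Roumaine Math. Pures Appl., Vol. 55, pp. 35–51.

Laksaci, A. and Mechab, B. (2014). Conditional hazard estimate for functional random fields. J. Stat. Theory Pract., Vol. 8, pp. 192–200.

Merlevède, F., Peligrad, M. and Utev, S. (1997). Sharp conditions for the CLT of linear processes in a Hilbert space. J. Theoret. Probab., Vol. 10, pp. 681–693.

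Merouan, T., Mechab, B. and Massim, I. (2018). Quadratic error of the conditional hazard function in the local linear estimation for functional data. Afrika Statistika, Vol. 13, pp. 1759–1777.

Nazarov, F., Treil, S. and Volberg, A. (1998). Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces. Int. Math. Res. Not., No. 9, pp. 463–487.

Pisier, G. (2012). Grothendieck's theorem, past and present. Bull. Amer. Math. Soc., Vol. 49, pp. 237–323.

Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. J. Eur. Math. Soc., Vol. 23, pp. 2439–2466.

Quintela-del-Río, A. (2008). Hazard function given a functional variable: non-parametric estimation under strong mixing conditions. J. Nonparametr. Stat., Vol. 20, pp. 413–430.

Rabhi, A. and Soltani, S. (2016). Exact asymptotic errors of the hazard conditional rate kernel for functional random fields. Appl. Appl. Math., Vol. 11, No. 2, pp. 527–558.

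Tran, L.T. (1990). Kernel density estimation on random fields. J. Multivariate Anal., Vol. 34, pp. 37–53.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. Probab. Theory Related Fields, Vol. 107, pp. 467–492.
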